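# Structural and spectral matrix constraints for dimension-free swap regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multitask learning the comparator is a matrix that sends tasks to experts. Relatedness is imposed either structurally (few experts are used) or spectrally (the rank is low). We study the case where the task is the learner's own action, so that multitask regret becomes swap regret, and we determine when the number of tasks drops out of the bound.

For any online linear problem with a symmetric loss set, if $n$ rounds suffice for average external regret $\epsilon$, then $\tilde O(mn/\epsilon^2)$ rounds suffice for average regret $O(\epsilon)$ against all deviations with $m$ targets. This holds in every dimension and is optimal up to logarithms. When all bounded linear losses are allowed, deviations with $m$ targets and deviations of rank $m$ both admit the same exponent of $T$ as external regret. For restricted losses, we show that the rank constraint can be superpolynomially harder than the structural one.

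## 1 Introduction

In multitask prediction with expert advice [2], a learner faces $K$ tasks and $N$ experts, and competes with assignments that use only $m$ of the experts. Agarwal, Rakhlin and Bartlett [3] treated such an assignment as a constrained stochastic matrix. They distinguished *spectral* constraints, such as low rank, from *structural* ones, whose ideal form is a bound on the mixed norm $\|U\|_{\infty,1}=\sum_j\max_iU_{ij}$. They expected structural constraints to give better results, and to be useful outside multitask learning.

The optimal rate $\sqrt{T(m\log(N/m)+K\log m)}$ was later attained efficiently by Koolen et al. [17]. Its dependence on $K$ cannot be removed when the adversary picks the tasks.

There is, however, an important setting in which the learner picks them. If the task is the action that the learner was about to play, the comparator matrix is a rule for replacing actions, and the regret is *swap regret* [8]. Now there are as many tasks as actions, and there may be arbitrarily many. The classical reductions [8, 15] treat these tasks as adversarial and pay polynomially for their number. The reductions of Dagan et al. [11] and Peng and Rubinstein [19] avoid this, but need exponentially many rounds in $1/\epsilon$, which is unavoidable for unconstrained matrices.

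We ask whether the constraints of [3] remove both costs. That is, does learnability of a single task already give a polynomial rate against all structurally or spectrally simple deviations?

**Summary of results:** For problems with external regret $O(\sqrt T)$, our theorems give the following picture. No entry depends on the dimension or on the number of actions.

| | Arbitrary symmetric loss set | All bounded linear losses |
|---|---|---|
| Structural, parameter $m$ | $\tilde\Theta(m^{1/4}T^{3/4})$ in the worst case | at most $\sqrt m\,T^{1/2+o(1)}$ |
| Spectral, rank $m$ | can be $T/\mathrm{polylog}\,T$ with $m=\mathrm{polylog}\,T$ | at most $m\,T^{1/2+o(1)}$ |

On a simplex, the structural bounds also cover every stochastic matrix of rank $m$. The upper bounds extend to slower rates of external regret. They are statements about the minimax value: the strategies are deterministic, but we do not claim that they are computationally efficient.

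## 2 Setup

The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of $m,n,T,1/\epsilon$. The exponents $1<p\le2\le q$ satisfy $1/p+1/q=1$. Entropy $H$ and mutual information $I$ use natural logarithms. For probability vectors $u,v$ we use the standard inequalities

$$\|\sqrt u-\sqrt v\|_2^2\le\min\{\|u-v\|_1,\ \mathrm{KL}(u\|v)\},\qquad \|u-v\|_1\le2\|\sqrt u-\sqrt v\|_2. \tag{1}$$

Let $h=\lceil\log_2(T+1)\rceil$. For $0\le k<h$, the *blocks of level* $k$ are the intervals $(i2^k-1,(i+1)2^k-1]$, $i=0,1,\dots$, that lie in $(-1,T-1]$. For $t<T$, the interval $(-1,t]$ is the disjoint union of a set $\mathcal D(t)$ of at most $h$ blocks. Given a sequence $f_0,f_1,\dots$, put $f_{-1}=0$, and put $\Delta_Bf=f_t-f_r$ for $B=(r,t]$. We then have the Rademacher–Menshov decomposition

$$f_t=\sum_{B\in\mathcal D(t)}\Delta_Bf. \tag{2}$$

### 2.1 Problem specification

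A problem consists of a compact convex action set $\mathcal X\subset\mathbb R^d$ and a compact convex set $\mathcal L=-\mathcal L$ of linear losses, with $|\ell(x)|\le1$ on $\mathcal X$. After appending a constant coordinate and passing to the span, we may assume that $\mathcal X$ spans $\mathbb R^d$ and lies in a hyperplane missing the origin. Affine maps on $\mathcal X$ are then linear.

Let $\|\cdot\|$ be the norm with unit ball $\mathrm{conv}(\mathcal X\cup-\mathcal X)$, and let $|z|_{\mathcal L}=\max_{\ell\in\mathcal L}\ell(z)\le\|z\|$. The losses are *unrestricted* if $\mathcal L$ contains every linear functional bounded by 1 on $\mathcal X$. In that case $|\cdot|_{\mathcal L}=\|\cdot\|$.

Nonlinear problems with finitely many actions are included. One takes $\mathcal X$ to be the simplex over the actions and $\mathcal L$ to be the symmetric convex hull of the loss vectors.

> 1: **for** $t=0$ to $T-1$ **do**
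> 2: The learner plays $x_t\in\mathcal X$, a function of $\ell_1,\dots,\ell_t$.
> 3: The adversary reveals $\ell_{t+1}\in\mathcal L$, and the learner pays $\ell_{t+1}(x_t)$.
> 4: **end for**

Figure 1: The online game

For a class $\mathcal A$ of linear maps from $\mathcal X$ to itself, the minimax regret is

$$V_T(\mathcal A)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{A\in\mathcal A}\ \sum_{t<T}\ell_{t+1}(x_t-Ax_t).$$

It never exceeds $2T$. Strategies are deterministic, so adaptive adversaries are covered. The maps that are constant on $\mathcal X$ give the external regret $V_T^{\rm ext}$.

### 2.2 Comparator classes

The *spectral class* $\mathcal R_m$ consists of the linear maps of rank at most $m$ that send $\mathcal X$ into itself.

The *structural class* $\mathcal S_m$ consists of the finite sums $Ax=\sum_is_i(x)a_i$, where $a_i\in\mathcal X$ and the linear functionals $s_i$ satisfy

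$$s_i\ge0\ \text{ and }\ \sum_is_i=1\ \text{ on }\mathcal X,\qquad\sum_i\max_{\mathcal X}s_i\le m.$$

It contains every linear rule that redirects the learner to one of $m$ targets. On a simplex it is exactly the set of row-stochastic matrices with $\|U\|_{\infty,1}\le m$. In particular it contains every swap function with at most $m$ values.

## 3 Matrix constraints in the dual game

### 3.1 Random rank-one representations

Both constraints allow us to write a comparator as an average of rank-one maps.

**Lemma 1.** *(a) If $\mathcal X$ is a simplex, then $\mathcal R_m\subset\mathcal S_m$.*

*(b) For each $A\in\mathcal S_m\cup\mathcal R_m$ there is a finitely supported random pair $(a,s)$, with $a\in\mathcal X$ and $s$ a linear functional, such that $Ay=\mathbb E[s(y)a]$ and $\mathbb E s(y)^2\le m\|y\|^2$ for all $y$. If $A\in\mathcal S_m$, we can also require $0\le s\le m$ and $\mathbb Es=1$ on $\mathcal X$.*

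*Proof.* (a) Among the rows of the stochastic matrix $U$, choose a basis of the row space with maximal volume (a barycentric spanner [5]). By Cramer's rule, each row is a combination of the basis rows with coefficients in $[-1,1]$. It is therefore entrywise at most their sum, which has total mass at most $m$.

(b) For $A\in\mathcal S_m$, let $c_i=\max_{\mathcal X}s_i$ and $\bar c=\sum_ic_i$. Draw $i$ with probability $c_i/\bar c$, and set $a=a_i$ and $s=\bar c s_i/c_i$. If $\|y\|\le1$, then $|s(y)|\le m$ and $\mathbb E|s(y)|\le1$, which gives the second-moment bound.

For $A\in\mathcal R_m$ of rank $r$, let $Z$ be the image of the unit ball under $A$. John's theorem [6] gives an inner product on the span of $Z$ whose unit ball contains $Z$, together with unit vectors $u_i\in Z$ and weights $c_i>0$, such that

$$\sum_ic_i=r,\qquad z=\sum_ic_i\langle z,u_i\rangle u_i\quad\text{for all }z\in Z.$$

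Each $u_i$ is an extreme point of $Z$, so after a sign change it lies in $A\mathcal X\subset\mathcal X$. Draw $i$ with probability $c_i/r$, and set $a=u_i$ and $s(y)=r\langle Ay,u_i\rangle$. Then $\mathbb Es(y)^2=r\langle Ay,Ay\rangle\le m\|y\|^2$. □

For $\|y\|\le1$ it follows that

$$\mathbb E|s(y)|\le\mu_1,\qquad(\mathbb E|s(y)|^p)^{1/p}\le\mu_p, \tag{3}$$

where $(\mu_1,\mu_p)=(1,m^{1/q})$ for $\mathcal S_m$ and $(\mu_1,\mu_p)=(\sqrt m,\sqrt m)$ for $\mathcal R_m$.

### 3.2 Passing to a prior

We use minimax duality in the manner of [1, 9]. A *prior* is a finitely supported distribution of $(\ell_1,\dots,\ell_T,A)$ with $A\in\mathcal A$. Let $\mathcal F_t=\sigma(\ell_1,\dots,\ell_t)$. Write $\mathbb E_t,\mathbb P_t,H_t,I_t$ for quantities computed under the conditional law given $\mathcal F_t$, and put $A_t=\mathbb E_tA$. Each $A_t$ maps $\mathcal X$ into itself, so it is a contraction for $\|\cdot\|$.

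**Lemma 2.** *With the infimum taken over adapted $\mathcal X$-valued sequences,*

$$V_T(\mathcal A)\le\sup_{\rm priors}\ \inf_{(x_t)}\ \mathbb E\sum_{t<T}|x_t-A_{t+1}x_t|_{\mathcal L}.$$

*Proof.* The set of strategies is a product of copies of $\mathcal X$, one for each history. It is convex, and compact in the product topology. The expected regret is affine and continuous in the strategy, and affine in the prior. Under these conditions the minimax theorem [13] exchanges the minimum over strategies with the supremum over priors. Finally, conditioning on $\mathcal F_{t+1}$ replaces $A$ by $A_{t+1}$ in the $t$-th term. □

From now on we fix a prior. Given the losses and $A$, we draw $(a,s)$ as in Lemma 1. Then $A_ty=\mathbb E_t[s(y)a]$ for $\mathcal F_t$-measurable $y$, and the properties of $s$ in Lemma 1 and (3) hold under $\mathbb E_t$.

## 4 Regret analysis

We state the two upper bounds first and then prove them through a sequence of lemmas.

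**Theorem 1.** *Consider any problem, and suppose that $V_n^{\rm ext}\le\epsilon n$ for some $n\ge1$ and $\epsilon\in(0,1)$. Then for all $m$ and $T$,*

$$V_T(\mathcal S_m)\le8\epsilon T+12\,h\log(em/\epsilon)\sqrt{mnT}.$$

*If $\mathcal X$ is a simplex, the same bound holds for $\mathcal R_m$.*

**Theorem 2.** *Suppose that the losses are unrestricted and that $V_n^{\rm ext}\le\rho n^{1/p}$ for all $n$, where $\rho\ge1$. Let $\Lambda=110\rho h^{3/2}$. Then for all $m,T$ and every integer $k\ge0$,*

$$V_T(\mathcal S_m)\le4m^{1/q}\Lambda^{k+1}T^{1/p+2^{-k}/q},\qquad V_T(\mathcal R_m)\le4m\,\Lambda^{k+1}T^{1/p+2^{-k}/q}.$$

External regret enters only through the next lemma. It is a form of the known link between regret and martingale inequalities [22].

**Lemma 3.** *Let $(M_t)$ be an $\mathcal X$-valued martingale of finite length on a finite probability space.*

*(a) Suppose $V_n^{\rm ext}\le\beta n/4$. Let $0=\sigma_0\le\sigma_1\le\cdots$ be stopping times such that $|M_{\sigma_k}-M_{\sigma_{k-1}}|_{\mathcal L}\ge\beta$ whenever $\sigma_k<\infty$. Then the number $\chi$ of indices $k\ge1$ with $\sigma_k<\infty$ satisfies $\mathbb E\chi\le2n$.*

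*(b) Under the hypotheses of Theorem 2, if $M$ has at most $T$ steps, then $\mathbb E\sum_t\|M_{t+1}-M_t\|^q\le\gamma^q$, where $\gamma=36\rho\sqrt h$.*

*Proof.* (a) Let $Y_k=M_{\sigma_k}$, using the terminal value when $\sigma_k=\infty$. This is a martingale. Choose $f_k\in\mathcal L$ with $f_k(Y_k-Y_{k-1})=|Y_k-Y_{k-1}|_{\mathcal L}$, and let $\bar f_k$ be its conditional mean at time $\sigma_{k-1}$.

Consider the losses $(\bar f_k-f_k)/2\in\mathcal L$ for $k\le n$. Every strategy has expected loss zero against them. The point $Y_n$ has expected loss $-\frac12\sum_{k\le n}\mathbb E|Y_k-Y_{k-1}|_{\mathcal L}$. Hence $\frac12\beta n\,\mathbb P(\chi\ge n)\le\beta n/4$, that is, $\mathbb P(\chi\ge n)\le1/2$.

Repeating the argument conditionally at $\sigma_n,\sigma_{2n},\dots$ gives $\mathbb P(\chi\ge jn)\le2^{-j}$. Therefore $\mathbb E\chi\le2n$.

(b) For $\beta\le1$, part (a) applies with

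$$n=\lceil(4\rho/\beta)^q\rceil\le2(4\rho/\beta)^q. \tag{4}$$

Stop whenever $M$ reaches distance at least $\beta$ from its value at the previous stop. Every increment larger than $2\beta$ causes a stop. Taking $\beta=2^{-j-1}$, the increments with size in $(2^{-j},2^{1-j}]$ contribute at most $4(16\rho)^q$ in expectation. We sum this over $0\le j<h$. The remaining increments contribute at most $T2^{(1-h)q}\le2^q$. The total is at most $5h(16\rho)^q\le\gamma^q$. □

The next lemma replaces the random target $a$ by a label and a representative point. The posterior distribution of the label moves little over the whole game, however many actions there are.

**Lemma 4.** *Suppose $V_n^{\rm ext}\le\beta n/4$. Let $\delta\in(0,1)$ and $\lambda=\log(e/\delta)$. There are finitely valued random labels $J_0,\dots,J_T$ and random centers $\bar a_j\in\mathcal X$ such that, with $\pi_t(j)=\mathbb P_t(J_t=j)$, the following hold.*

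*(a) The center $\bar a_j$ is $\mathcal F_t$-measurable on $\{\pi_t(j)>0\}$, and $\mathcal G_t=\mathcal F_t\vee\sigma(J_t)$ increases with $t$.*

*(b) $\mathbb P_t(|\ell(a-\bar a_{J_t})|>\beta)\le2\delta$ for all $t$ and all $\ell\in\mathcal L$.*

*(c) $\sum_{t<T}\mathbb P(J_{t+1}\ne J_t)\le2n$ and $\mathbb E\sum_{t<T}I_t(\ell_{t+1};J_t)\le2n\lambda$.*

*(d) Summing over the blocks of any one level, $\mathbb E\sum_B\|\Delta_B\sqrt\pi\|_2^2\le13n\lambda$.*

*Proof.* The labels record mistakes, as do the experts of Ben-David et al. [7]. Start with the label $J=\emptyset$ and the center $\bar a_\emptyset=\mathbb Ea$.

At time $t$, as long as some $\ell\in\mathcal L$ satisfies $\mathbb P_t(\ell(a-\bar a_J)>\beta)>\delta$, choose such an $\ell$ and ask whether $\ell(a-\bar a_J)>\beta$. The choice of $\ell$ depends only on the atom of $\mathcal F_t$. Questions are numbered consecutively, and a yes answer adds the question's number to the set $J$. Each newly created label $j$ receives the center $\bar a_j=\mathbb E_t[a\mid J=j]$, which is never changed afterwards. Labels that are never created receive an arbitrary center.

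Let $J_t$ be the label when the loop stops. The loop does stop. Each question splits a label class or renames a whole class, and a class centered at its conditional mean cannot answer yes as a whole. The space is finite, so only finitely many splits are possible.

Together with $\mathcal F_t$, the label determines all answers so far, which gives (a). The stopping rule and the symmetry of $\mathcal L$ give (b).

Now consider the conditional expectation of $a$ as the losses and answers are revealed one at a time. It is an $\mathcal X$-valued martingale starting at $\bar a_\emptyset$. At each yes answer it equals the new center, and $\ell(\bar a_{\rm new}-\bar a_{\rm old})>\beta$. By Lemma 3(a), the expected number of yes answers is at most $2n$. This proves the first half of (c).

A question asked at time $t$ has a yes probability $\theta>\delta$ under $\mathbb P_t$. Its answer therefore has entropy at most $\theta\log(e/\theta)\le\lambda\theta$. With $J_{-1}=\emptyset$, we obtain

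$$\sum_{t=0}^TH(J_t\mid J_{t-1},\mathcal F_t)\le2n\lambda.$$

For $r<t$, the chain rule gives

$$H(J_t\mid\mathcal F_t)\le H(J_r\mid\mathcal F_t)+\sum_{r<i\le t}H(J_i\mid J_{i-1},\mathcal F_i).$$

Telescoping along any deterministic times $0\le t_0<t_1<\cdots\le T$ yields

$$\sum_k\big[H(J_{t_k}\mid\mathcal F_{t_k})-H(J_{t_k}\mid\mathcal F_{t_{k+1}})\big]\le2n\lambda. \tag{5}$$

The case $t_k=k$ is the second half of (c).

For (d), the first block contributes 1. For a later block $(r,t]$, let $\pi'$ be the law of $J_r$ under $\mathbb P_t$. By (1),

$$\|\sqrt{\pi_t}-\sqrt{\pi_r}\|_2^2\le2\|\pi_t-\pi'\|_1+2\,\mathrm{KL}(\pi'\|\pi_r).$$

Here $\|\pi_t-\pi'\|_1\le2\mathbb P_t(J_t\ne J_r)$, and the expected divergence is $H(J_r\mid\mathcal F_r)-H(J_r\mid\mathcal F_t)$. By (c) and (5), the total is at most $1+8n+4n\lambda\le13n\lambda$. □

**Proof of Theorem 1.** We may assume $mn\le T$, since otherwise the bound exceeds $2T$. Apply Lemma 4 with $\beta=4\epsilon$ and $\delta=\epsilon/m$, so that $\lambda=\log(em/\epsilon)$.

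*The strategy.* For $\mathcal F_t$-measurable $y\in\mathcal X$, define the probability vectors

$$\nu_t^y(j)=\mathbb E_t[s(y)\mathbf 1\{J_t=j\}],\qquad\tilde\nu_t^y(j)=\mathbb E_{t+1}[s(y)\mathbf 1\{J_t=j\}].$$

The linear map $\hat A_ty=\mathbb E_t[s(y)\bar a_{J_t}]=\sum_j\nu_t^y(j)\bar a_j$ sends $\mathcal X$ into itself. The learner plays a fixed point $x_t$ of this map. Thus

$$x_t=\sum_iw_t(i)\bar a_i,\qquad\text{where }w_t=\nu_t^{x_t}\le m\pi_t. \tag{6}$$

By Lemma 4(b), $|A_ty-\hat A_ty|_{\mathcal L}\le\beta+4m\delta=8\epsilon$ for all $y\in\mathcal X$ and all $t$. We pass from $x_t$ to $A_{t+1}x_t$ through the points $\mathbb E_{t+1}[s(x_t)\bar a_{J_t}]$ and $\hat A_{t+1}x_t$. This gives

$$|x_t-A_{t+1}x_t|_{\mathcal L}\le\|\nu_t^{x_t}-\tilde\nu_t^{x_t}\|_1+2m\,\mathbb P_{t+1}(J_{t+1}\ne J_t)+8\epsilon. \tag{7}$$

The last two terms have expected sum at most $4mn+8\epsilon T$.

*Shared and task-specific information.* We bound the first term by information, in the style of [21]. Let $\Theta$ be an independent uniform variable on $[0,1]$, and let $b^y=\mathbf 1\{\Theta\le s(y)/m\}$. Then $\nu_t^y(j)=m\,\mathbb P_t(J_t=j,\ b^y=1)$, and the same identity holds for $\tilde\nu_t^y$ under $\mathbb P_{t+1}$. By (1),

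$$\mathbb E_t\|\nu_t^y-\tilde\nu_t^y\|_1^2\le4m\,I_t(\ell_{t+1};J_t,b^y).$$

Put $\iota_t(i)=I_t(\ell_{t+1};b^{\bar a_i}\mid J_t)$. Both vectors are linear in $y$. So (6), Jensen's inequality and the chain rule give

$$\mathbb E_t\|\nu_t^{x_t}-\tilde\nu_t^{x_t}\|_1^2\le4m\,I_t(\ell_{t+1};J_t)+4m^2\sum_i\pi_t(i)\iota_t(i). \tag{8}$$

These two terms play the roles of $m\log N$ and $K\log m$ in the multitask bound, with the centers as tasks.

*Counting the tasks.* On $\{\pi_r(i)>0\}$ the center $\bar a_i$ is known at time $r$, so the bit $b=b^{\bar a_i}$ has $\mathbb P_r(b=1)=1/m$. By Lemma 4(a), on this event

$$\mathbb E_r\sum_{r\le t<T}\iota_t(i)\le\sum_{r\le t<T}\big[H_r(b\mid\mathcal G_t)-H_r(b\mid\mathcal G_{t+1})\big]\le H_r(b)\le\frac{\log(em)}m\le\frac\lambda m.$$

Bound $\pi_t(i)$ by the sum of the increments of its running maximum. The increment at time $r$ is $\mathcal F_r$-measurable and vanishes unless $\pi_r(i)>0$. Consequently

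$$\mathbb E\sum_{t<T}\sum_i\pi_t(i)\iota_t(i)\le\frac\lambda m\,\mathbb E\sum_i\max_{t<T}\pi_t(i).$$

By (2) and Cauchy–Schwarz, $\max_{t<T}\pi_t(i)\le h\sum_B(\Delta_B\sqrt{\pi(i)})^2$, where the sum is over all blocks. Lemma 4(d) then gives

$$\mathbb E\sum_i\max_{t<T}\pi_t(i)\le13h^2n\lambda.$$

The expected sum of (8) is therefore at most $8mn\lambda+52mnh^2\lambda^2\le60mnh^2\lambda^2$. By Cauchy–Schwarz, the first term of (7) has expected sum at most $8h\lambda\sqrt{mnT}$. Since $4mn\le4\sqrt{mnT}$, Lemma 2 gives the bound. The statement for $\mathcal R_m$ follows from Lemma 1(a). □

We now assume the hypotheses of Theorem 2. The error from replacing $a$ by its center is then small in the norm $\|\cdot\|$. This allows us to apply the approximation again, to its own error. To iterate, we need a measure of complexity that survives multiplication by $A_t$.

A *dictionary representation* of an adapted sequence $z=(z_t)_{t<T}$ is a finite sum $z_t=\sum_iw_{t,i}u_i$ with two properties. First, each random vector $u_i$ has a deterministic date $\tau_i$ and is $\mathcal F_{\tau_i}$-measurable. Second, each scalar $w_{t,i}$ is $\mathcal F_t$-measurable and vanishes for $t<\tau_i$. Define

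$$[w]=\Big(\frac1T\,\mathbb E\sum_{t,i}|w_{t,i}|^p\Big)^{1/p},\qquad\kappa(z)=\inf\ [w]\Big(\mathbb E\sum_i\|u_i\|^q\Big)^{1/q},$$

with the infimum over all representations. The function $\kappa$ is homogeneous. It is also subadditive: rescale two representations so that $[w]^p=\mathbb E\sum_i\|u_i\|^q$ in each, and take their union.

**Lemma 5.** *Suppose $m\le T$, and let $\mu=\mu_1\mu_p$. For adapted sequences $z$ and $y$, the following hold.*

*(a) $\mathbb E\sum_{t<T}\|(A_{t+1}-A_t)z_t\|\le\Lambda T^{1/p}\kappa(z)$.*

*(b) $\kappa((A_tz_t)_t)\le\Lambda\kappa(z)$.*

*(c) If $\|y_t\|\le1$ always and $1/T\le\alpha\le1$, then $A_ty_t=z'_t+e_t$ for adapted sequences with $\kappa(z')\le\Lambda\mu/\alpha$ and $\|e_t\|\le\alpha$ always.*

*Proof.* Each $u_i$ is $\|u_i\|$ times a convex combination of a point of $\mathcal X$ and a point of $-\mathcal X$. Apply Lemma 3(b) conditionally on $\mathcal F_{\tau_i}$, and use Minkowski's inequality. Along any deterministic times $\tau_i\le t_0<t_1<\cdots\le T$, we get

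$$\mathbb E\sum_k\|(A_{t_{k+1}}-A_{t_k})u_i\|^q\le\gamma^q\,\mathbb E\|u_i\|^q. \tag{9}$$

Part (a) follows from (9) and Hölder's inequality.

For the other parts, suppose that a sequence is written as $\sum_jw_{t,j}U_{t,j}$, where now the vectors $U_{t,j}$ are adapted and may move. Suppose also that $\mathbb E\sum_B\sum_j\|\Delta_BU_{\cdot,j}\|^q\le v^q$ for the blocks of each level. By (2), the increments $\Delta_BU_{\cdot,j}$, dated at the right endpoints of their blocks, form a dictionary. There are $h$ levels, and each coefficient is repeated at most $h$ times. Therefore

$$\kappa\Big(\big(\textstyle\sum_jw_{t,j}U_{t,j}\big)_t\Big)\le h\,v\,[w]. \tag{10}$$

For (b), start from a representation of $z$ and take $U_{t,i}=\mathbf 1\{t\ge\tau_i\}A_tu_i$. In each level, a block containing $\tau_i$ contributes at most $\|u_i\|^q$, and later blocks are covered by (9). So (10) gives the factor $h(1+\gamma)\le\Lambda$.

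For (c), apply Lemma 4 with $\beta=\alpha/(2\mu_1)$, $\delta=\alpha^2/(32m)$, and $n$ as in (4). Let $z'_t=\mathbb E_t[s(y_t)\bar a_{J_t}]$. For every $\ell\in\mathcal L$, Lemma 4(b) and Cauchy–Schwarz give

$$|\ell(A_ty_t-z'_t)|\le\beta\mu_1+2\sqrt m\sqrt{2\delta}=\alpha.$$

The losses are unrestricted, so $\|e_t\|\le\alpha$. Next write $z'_t=\sum_jw_{t,j}U_{t,j}$ with

$$U_{t,j}=\pi_t(j)^{1/q}\bar a_j,\qquad w_{t,j}=\pi_t(j)^{1/p}\,\mathbb E_t[s(y_t)\mid J_t=j].$$

Jensen's inequality and (3) give $[w]\le\mu_p$. For $u,u'\ge0$ we have $|u^{1/q}-u'^{1/q}|^q\le|\sqrt u-\sqrt{u'}|^2$, because $q\ge2$. Thus Lemma 4(d) allows $v^q=13n\lambda$. Since $\lambda\le\log(32eT^3)\le7h$, we have

$$v\le(26\lambda)^{1/q}\,\frac{8\rho\mu_1}\alpha\le\frac{110\rho\sqrt h\,\mu_1}\alpha.$$

Inequality (10) finishes the proof. □

**Proof of Theorem 2.** Note that $\mu=m^{1/q}$ for $\mathcal S_m$ and $\mu=m$ for $\mathcal R_m$. We may assume $m\le T$, since otherwise both bounds exceed $2T$.

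The learner plays a fixed point $x_t\in\mathcal X$ of $A_t$. Put $Q=T^{2^{-k}/q}$. We claim that for $0\le j\le k$ there is an adapted decomposition

$$x=z^{(j)}+e^{(j)},\qquad\kappa(z^{(j)})\le\mu Q\sum_{i=1}^j\Lambda^i,\qquad\|e_t^{(j)}\|\le Q^{1-2^j}.$$

For $j=0$, take $z^{(0)}=0$. Given the decomposition for some $j<k$, the fixed-point equation gives

$$x_t=A_tz_t^{(j)}+A_te_t^{(j)}.$$

Apply Lemma 5(b) to the first term. Apply Lemma 5(c) to $e^{(j)}/Q^{1-2^j}$ with $\alpha=Q^{-2^j}\ge1/T$. This splits the second term into a sequence of complexity at most $\Lambda\mu Q$ and an error of norm at most $Q^{1-2^{j+1}}$. The claim follows by subadditivity.

Since $x_t-A_{t+1}x_t=(A_t-A_{t+1})x_t$, Lemma 5(a) now gives

$$\mathbb E\sum_{t<T}\|x_t-A_{t+1}x_t\|\le2\mu\Lambda^{k+1}QT^{1/p}+2TQ^{1-2^k}.$$

The last term equals $2QT^{1/p}$. Lemma 2 completes the proof. □

### 4.1 Optimal setting of parameters

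Theorem 1 gives average regret at most $9\epsilon$ as soon as

$$T\ge C\,\frac{mn}{\epsilon^2}\log^4\frac{emn}\epsilon. \tag{11}$$

If $V_n^{\rm ext}\le\rho\sqrt n$ for all $n$, with $\rho\ge1$, take $n=\lceil\rho^2/\epsilon^2\rceil$ and balance the two terms. The result is $V_T(\mathcal S_m)=\tilde O(\sqrt\rho\,m^{1/4}T^{3/4})$.

In Theorem 2, any fixed $k$ gives a bound polynomial in $\rho$. The choice $k=\lceil\log_2h\rceil$ makes $T^{2^{-k}}\le2$. For $p=2$ it gives

$$V_T(\mathcal S_m)\le\sqrt{mT}\,(\rho\log T)^{O(\log\log T)},\qquad V_T(\mathcal R_m)\le m\sqrt T\,(\rho\log T)^{O(\log\log T)}.$$

This applies with $\rho$ independent of the matrix size to the mixed-norm balls of [3] and to Schatten balls, with exponents in $(1,2]$; see [16]. It also applies to $N\times N$ density matrices, with $\rho=O(\sqrt{\log N})$. There $\mathcal S_m$ contains every deviation that measures the learner's state with $m$ outcomes and then prepares a new state.

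### 4.2 Lower bounds

We first show that (11) is optimal up to logarithms in $m$, $n$ and $\epsilon$ simultaneously. We then show that no bound of this kind holds for the spectral class on general action sets.

**Theorem 3.** *Let $m\ge4$, $0<\epsilon\le c/\log m$ and $n\ge C(\epsilon^{-2}+\log^3m)$. There is a problem on a simplex with $V_t^{\rm ext}\le\epsilon\sqrt{nt}$ for all $t$, such that the minimax regret against swap functions with at most $m$ values is at least $10\epsilon T$ for all*

$$T\le\frac{c\,mn}{\epsilon^2\log^4m}.$$

**Theorem 4.** *For every integer $D\ge1$ there is a problem with $V_t^{\rm ext}\le C\sqrt{Dt}$ for all $t$, and an $m\le CD^8$, such that $V_T(\mathcal R_m)\ge T/(40D)$ for all $T\le2^D$.*

For $T\ge Cm\log^2m$, taking $n$ of order $\epsilon^{-2}$ in Theorem 3 gives external regret $O(\sqrt t)$ and swap regret $\Omega(m^{1/4}T^{3/4}/\log m)$. On the problem of Theorem 4, average regret $1/(50D)$ needs more than $2^D$ rounds against $\mathcal R_m$. By Theorem 1 it needs only $\mathrm{poly}(D)$ rounds against $\mathcal S_m$. Scaling its losses by $1/\sqrt D$ gives the entry in the table.

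Both proofs use a tree with rewards that increase with depth, an idea from [11, 19]. We work with gains $g_t=-\ell_t$. The *advantage* of an action $i$ under a random map $\phi$ is the conditional expectation of $g_t(\phi(i))-g_t(i)$, given everything revealed before round $t$.

*Proof of Theorem 3.* Let $D=\lfloor\log_2m\rfloor-1$ and $W=8D$. For integers $k,L\ge1$ chosen below, put $\theta=1/(6k)$ and $\delta=\theta/D$.

We run a complete binary tree of depth $D$ from its root. Each node has its own actions. An action at depth $j$ gains $(D+j)\delta$ while it is *alive*, and gains zero otherwise.

- An internal node has $W$ actions. All are alive while its left child runs. One uniformly random survivor, the node's *champion*, stays alive while its right child runs.
- A leaf has $2^{L-1}$ actions and runs for $L$ stages. All its actions start alive, and a uniformly random half of those alive die after each of the first $L-1$ stages. The last one is the champion, and it dies after stage $L$.

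Two extra actions, named $+1$ and $-1$, gain $\xi_t$ and $-\xi_t$, where the $\xi_t$ are independent random signs. A stage ends when its running sum of the $\xi_t$ reaches $\pm k$. Call the sign of that sum the sign $z$ of the stage. By optional stopping, the conditional mean of $z$ is the running sum divided by $k$. Hence, in any round, $z\xi_t$ has conditional mean $1/k$ for the current stage and zero for every other stage. All gains are zero after the tree finishes.

Define the *main map* as follows. At an internal node, the non-survivors go to the champion of the left child, and the survivor goes to the champion of the right child. A leaf action goes to the sign of the stage after which it dies. The extra actions are fixed. This map has at most $2^{D+1}\le m$ values.

While the tree is running, the advantages under the main map satisfy these bounds:

- An extra action, or an action that is not alive, has advantage at least $0$.
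- An alive internal action has advantage at least $(1-1/W)\delta-2\theta/W\ge5\delta/8$ while the left child runs, and advantage $\delta$ while the right child runs.
- An alive leaf action dies after the current stage with probability at least $1/2$. Its advantage is at least $1/(2k)-2\theta=\theta\ge\delta$.

The constant map to the root's champion gives advantage $\theta$ in the first case and at least $-\theta$ in the others. Use that map with probability $1/(4D)$, independently of everything else, and use the main map otherwise. Every action then has advantage at least

$$\min\{\delta/4,\ \tfrac34\cdot\tfrac58\delta-\delta/4\}\ge\delta/5. \tag{12}$$

A stage has mean length $k^2$ and second moment $(5k^4-2k^2)/3\le2k^4$. The total length $\zeta$ therefore has mean $2^DLk^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/8$. For $T\le2^{D-1}Lk^2$, every strategy thus has expected regret at least

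$$\frac\delta5\,\mathbb E\min\{\zeta,T\}\ge\frac T{240kD}.$$

Choose $k=\lfloor1/(2400D\epsilon)\rfloor$, so that this is at least $10\epsilon T$.

Let $\mathcal L$ consist of the vectors bounded by 1 on the extra actions and by $2\theta$ elsewhere. There are $2^{O(L+D)}$ actions. Run exponential weights on the tree actions, and again on its output together with the two extra actions. This gives

$$V_t^{\rm ext}\le C(1+\theta\sqrt{L+D})\sqrt t.$$

Since $\theta\le800D\epsilon$, this is at most $\epsilon\sqrt{nt}$ when $L=\lfloor cn/D^2\rfloor$ for a small enough $c$. With this choice, $2^{D-1}Lk^2$ has order $mn/(\epsilon^2D^4)$. □

*Proof of Theorem 4.* We hide the champions in one of many low-dimensional faces. The use of nearly orthogonal vectors to compress a swap regret lower bound follows [12].

*The tree.* Use the preceding tree with $\theta=1/4$ and $\delta=1/(4D)$, and without extra actions. Each node now owns $M=D^22^{D+10}$ actions. When an internal node starts, a uniformly random set of $W=8D$ of its actions is *selected* and revealed. These behave as before, and the others are never alive. A leaf lasts one round. One uniformly random action, its champion, is alive in that round and is revealed only afterwards. The tree lasts $2^D$ rounds. Let $\phi$ be the earlier main map on selected internal actions.

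*The action set.* There are $N=2^{O(D)}$ actions. Let $\eta=1/(400D^3)$, and choose a prime $r=O(D^4)$ with $r\ge\lceil\log_2N\rceil/\eta$. Assign to the actions distinct polynomials over $\mathbb F_r$ of degree less than $\lceil\log_2N\rceil$. Let $u_i\in\mathbb R^{r^2}$ be the indicator of the graph of the $i$-th polynomial, scaled to Euclidean length one. Then $0\le\langle u_i,u_j\rangle\le\eta$ for $i\ne j$.

For every choice $\omega$ of one action $\omega(v)$ at each node $v$, put

$$Z_\omega=\mathrm{conv}\big(\{0\}\cup\{u_{\omega(v)}\}_v\big).$$

Place the sets $\{1\}\times Z_\omega$ in separate summands of $\bigoplus_\omega\mathbb R^{1+r^2}$, and let $\mathcal X$ be their convex hull.

A loss acts as $z\mapsto\langle G,z\rangle$ on every copy, with the same $G$, subject to $|\langle G,u_i\rangle|\le1$ for all $i$. All copies of a vertex have equal losses. So exponential weights on $N+1$ experts gives $V_t^{\rm ext}\le C\sqrt{Dt}$.

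The adversary uses the gain vectors $G_t=\sum_ig_t(i)u_i$. At most $9D^2$ actions are alive, each with gain at most $1/2$. Hence

$$g_t(i)\le\langle G_t,u_i\rangle\le g_t(i)+5D^2\eta\le1. \tag{13}$$

*The comparator.* Let $\omega^*$ choose the champion of each node. Say that $\omega$ *matches* an internal node $v$ if $\omega(v)$ is selected. Let $S(\omega)$ consist of the last matched node in preorder together with its matched ancestors, and let it be empty if there is no match. Then $|S(\omega)|\le D$. Map $Z_\omega$ into $Z_{\omega^*}$ by

$$z\longmapsto\frac1{1+D\eta}\sum_{v\in S(\omega)}\langle z,u_{\omega(v)}\rangle\,u_{\phi(\omega(v))}.$$

The coefficients are nonnegative and sum to at most one, and each $\phi(\omega(v))$ is a champion, so the image does lie in $Z_{\omega^*}$. Together these maps define a linear map of $\mathcal X$ into itself with rank at most $m=r^2+1$. As before, with probability $1/(4D)$ we use instead the constant map to the root's champion.

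*The advantages.* Consider a vertex $u_{\omega(v)}$ of $Z_\omega$ whose action is alive at an internal node $v$. With conditional probability at least $1-2^DW/M$, the choice $\omega$ matches no node that has yet to start. In that case the last matched node lies in the subtree of $v$, so $v\in S(\omega)$. By (13), the image of the vertex then gains at least $g_t(\phi(\omega(v)))-D\eta$.

Every other vertex has conditional expected gain at most $5D^2\eta+1/M$, and all gains are nonnegative. Thus each advantage used in (12) decreases by at most

$$D\eta+5D^2\eta+2^DW/M\le\frac1{40D}.$$

Every vertex of $\mathcal X$ therefore has advantage at least $\delta/5-1/(40D)=1/(40D)$ in every round. By linearity, so does every point of $\mathcal X$. Summing over rounds proves the theorem. □

### 4.3 Comparison with existing results

The closest general results are the reductions of [11, 19]. Starting from average external regret $\epsilon$ in $n$ rounds, they reach average swap regret $O(\epsilon)$ in $n^{O(1/\epsilon)}$ rounds, against all swap functions. For $m$ targets, Theorems 1 and 3 replace this by $\tilde\Theta(mn/\epsilon^2)$.

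The reduction of Gordon et al. [15] and the sequential complexity bounds of Rakhlin et al. [20] allow the argument of the deviation to be adversarial. This is the multitask game, and it cannot give our bounds. For example, take the $\ell_r$ ball with $1<r<2$ in dimension at least $T$. Present the basis vectors $e_1,\dots,e_T$ as arguments, with independent random losses $\pm\langle e_1,\cdot\rangle$. Every learner has expected loss zero, while some two-target map $x\mapsto\langle s,x\rangle e_1$ gains $T^{1/r}$. Theorem 2 gives $T^{1/2+o(1)}$ on the same ball.

The bounds for linear swap regret in [4], and for full swap regret in [14], depend on the dimension. The interpolation of Lu et al. [18] counts the rows in which a swap differs from the identity or from a constant map. That count can be of order $N$ for a two-target swap. The hidden game problem [10] assumes a small hidden set of superior actions, whereas we constrain only the comparator.

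Constant maps belong to both of our classes, so the exponent of $T$ in Theorem 2 cannot fall below that of external regret. For $p=2$, the power $\sqrt m$ for $\mathcal S_m$ cannot be lowered in general, by the $\tilde\Omega(\sqrt{mT})$ lower bound for $m$ actions in [11].

## 5 Conclusion

When the tasks are the learner's own actions, a structural constraint on the comparator removes the dependence on their number. It reduces swap regret to external regret at a polynomial cost, which we determined up to logarithms. A spectral constraint does the same on a simplex or under unrestricted losses, but can be superpolynomially harder in general. This gives one precise sense in which the preference of [3] for structural constraints is justified.

Three questions remain. We do not know whether the factor $m$ for $\mathcal R_m$ in Theorem 2 can be lowered to $m^{1/q}$, whether its $T^{o(1)}$ factor can be made polylogarithmic, or when these rates can be attained efficiently.
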